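# Minimax Estimation of a Normal Mean with Unknown Covariance Matrix: Upper and Lower Bounds on the Attainable Saving in Risk

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vector $x\sim N_p(\theta,\Sigma)$ is observed together with an independent Wishart matrix having $n$ degrees of freedom, where $p\ge3$, $n\ge3$, and $\Sigma>0$ is unknown. The loss is $(\delta-\theta)'Q(\delta-\theta)$, with $Q>0$ known. We ask how much risk can be saved by an estimator that is nowhere worse than $x$. Let $\tau_k$ be the sum of the characteristic roots of $Q\Sigma$ after the $k-1$ largest are removed. We construct a single estimator that dominates $x$ for all $\Sigma$ and, when $\theta'\Sigma^{-1}\theta\le1$, saves at least an absolute constant times
$$\min\{(n\tau_2\tau_3)^{1/2},\ \tau_2/\log(e\tau_2/\tau_3)\}.$$
Conversely, even if all the roots of $Q\Sigma$ are known, this guarantee cannot be improved by more than an absolute constant times $\min(n,\tau_1/\tau_2)^{1/2}$. The order of the best guaranteed saving is thus determined, uniformly in $p$, whenever either $n$ or $\tau_1/\tau_2$ is bounded.

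AMS subject classification: Primary 62C20; secondary 62H12, 62J07.

Key words and phrases: Normal mean, unknown covariance matrix, quadratic loss, minimax estimator, ridge inverse, information inequality.

## 1. INTRODUCTION

Suppose that we observe
$$x\sim N_p(\theta,\Sigma),\qquad W=\sum_{i=1}^n y_iy_i',$$
where $y_1,\dots,y_n$ are $N_p(0,\Sigma)$ vectors, independent of each other and of $x$. Both $\theta$ and $\Sigma>0$ are unknown. Throughout, $p\ge3$ and $n\ge3$; the matrix $W$ may be singular. For a known $Q>0$, define the *saving* of an estimator $\delta(x,W)$ by
$$\Delta_\delta(\theta,\Sigma)=\operatorname{tr}(Q\Sigma)-E(\delta-\theta)'Q(\delta-\theta).$$
Under the loss $(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, the estimator $x$ is minimax and has constant risk. Hence $\delta$ is minimax exactly when $\Delta_\delta\ge0$ everywhere. Let $\sigma_1\ge\dots\ge\sigma_p$ be the characteristic roots of $Q\Sigma$, and put $\tau_k=\sum_{j\ge k}\sigma_j$.

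Gleser [7] obtained estimators dominating $x$ when a bound $\sigma_p\ge K>0$ is known and $n>p$. Berger, Bock, Brown, Casella and Gleser [2] and Gleser [8] removed the need for $K$ by using the smallest root of $QW$ in its place. The amount of shrinkage is then still governed by $\sigma_p$, so one direction of small variance suppresses the saving in all the others. Further minimax classes for nonsingular $W$ were given by Berger and Haff [3] and Gleser [9]. For $p>n$, Chételat and Wells [6] treat the invariant loss, and Wang, Tong, Cao and Miao [14] obtain asymptotic improvement for known $Q$ when the roots are bounded away from zero and infinity. For *known* $\Sigma$, the estimators of Bhattacharya [4], Berger [1] and Tan [12] guarantee savings near the origin given by tail sums such as $\tau_3$. To our knowledge, none of this work determines how large a saving is compatible with minimaxity when $Q$ is known and $\Sigma$ is not.

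Our answer is expressed through the function
$$H_n(u,v)=\min\Big\{(nuv)^{1/2},\ \frac{u}{\log(eu/v)}\Big\},\qquad u\ge v>0. \tag{1}$$
It is homogeneous of degree one, nondecreasing in each argument, and at least $\frac45(uv)^{1/2}$. The letters $c,C$ denote positive absolute constants. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The following theorem is proved in Section 2.

**THEOREM 1.** *For all $n\ge3$ and $p\ge3$, the estimator $\delta^*$ defined in (13) below satisfies*
$$\Delta_{\delta^*}(\theta,\Sigma)\ \ge\ c\,e^{-\theta'\Sigma^{-1}\theta/2}\,H_n(\tau_2,\tau_3)\qquad\text{for all }\theta\text{ and all }\Sigma>0 .$$
*In particular, $\delta^*$ dominates $x$ and is minimax.*

Section 3 contains a converse. Fix $\sigma=(\sigma_1,\dots,\sigma_p)$, and let $\mathcal O$ be the set of $\Sigma$ for which $Q\Sigma$ has these roots. Define
$$G_n(\sigma)=\sup_\delta\ \inf\{\Delta_\delta(\theta,\Sigma):\ \Sigma\in\mathcal O,\ \theta'\Sigma^{-1}\theta\le1\},$$
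where the supremum is over all $\delta$ with $\Delta_\delta\ge0$ on $\mathbb R^p\times\mathcal O$. This is the best saving that can be guaranteed near the origin by someone who knows every root, which is far more than is assumed in [7]. We obtain
$$c\,H_n(\tau_2,\tau_3)\ \le\ G_n(\sigma)\ \le\ C\min(n,\tau_1/\tau_2)^{1/2}\,H_n(\tau_2,\tau_3). \tag{2}$$

For each fixed $n$, therefore, the best saving has the exact order $(\tau_2\tau_3)^{1/2}$, uniformly in $p$ and $\sigma$. If the largest root is at most, say, nine tenths of the trace, the exact order is $H_n(\tau_2,\tau_3)$, uniformly in $n$ as well. In both cases $\delta^*$ attains this order without knowing any root. For example, if the roots are $(1,1,\varepsilon)$ with $\varepsilon\le1$, then $\sigma_p=\tau_3=\varepsilon$, whereas
$$G_n(\sigma)\asymp\min\{(n\varepsilon)^{1/2},\ 1/\log(e/\varepsilon)\}.$$

The construction uses Gleser's [9] idea of generating an estimator from a "seed" function, together with Stein's [11] integration by parts. A ridge constant defined by a trace equation, as in (7), appears in Tsukuma's [13] work on covariance estimation. The converse builds on the information inequality method of Hodges and Lehmann [10] and on energy integrals of the kind used by Brown [5].

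## 2. PROOF OF THEOREM 1

Replacing $x,\theta,\delta,W$ by $Q^{1/2}x,\ Q^{1/2}\theta,\ Q^{1/2}\delta,\ Q^{1/2}WQ^{1/2}$, we assume from now on that $Q=I$. Let $V=W/n$ have roots $l_1\ge\dots\ge l_p$, and put $t_k=\sum_{j\ge k}l_j$. Almost surely $l_1>l_2>l_3>0$.

For a scalar function $f$ of $V$, let $Df$ be the symmetric matrix with $df=\operatorname{tr}(Df\,dV)$. For a vector function $h(x,V)$, put
$$Th=h+\frac2n\sum_{j=1}^p(Dh_j)Ve_j,\qquad \operatorname{div}_Vh=\operatorname{tr}(V\nabla_xh),$$
where the $e_j$ are the coordinate vectors. Then
$$T(fh)=f\,Th+\frac2n(Df)Vh. \tag{3}$$
Since $\nabla_{y_i}f=(2/n)(Df)y_i$, we also have
$$Th=\frac1n\sum_i\nabla_{y_i}(y_i'h),\qquad \operatorname{div}_Vh=\frac1n\sum_iy_i'\nabla_x(y_i'h). \tag{4}$$
A maximum or minimum of two functions is differentiated along an active branch. With this convention, (4) holds almost everywhere for all the functions used below.

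The first lemma is a version of the identity in [9] that allows $W$ to be singular.

**LEMMA 1.** *Let $h$ be locally Lipschitz on $\{x\ne0,\ t_3>0\}$. Suppose that $(|h|+|Th|)|x|/t_1$ and $|\operatorname{div}_Vh|\,|x|^2/t_1^2$ are bounded. Then*
$$E(x-\theta)'Th=E\operatorname{div}_Vh, \tag{5}$$
*and consequently*
$$\Delta_{x-Th}=E\big[2\operatorname{div}_Vh-|Th|^2\big]. \tag{6}$$

*Proof.* If $\phi(x,y_1,\dots,y_n)$ is Lipschitz with compact support, integration by parts in $y_i$ and in $x$ gives
$$E(x-\theta)'\nabla_{y_i}\phi=E\big[(x-\theta)'\Sigma^{-1}y_i\,\phi\big]=E\,y_i'\nabla_x\phi .$$
Let $\chi$ be smooth and compactly supported, with $\chi(0)=1$, and set
$$\chi_m=\chi(m^{-1}\log|x|)\,\chi(m^{-1}\log t_1)\,\chi(m^{-1}\log t_3).$$
By (4), the identity (5) holds for $\chi_mh$. Differentiating $\chi_m$ contributes $O(|h|/m)$ to $T(\chi_mh)$ and $O(t_1|h|/(m|x|))$ to $\operatorname{div}_V(\chi_mh)$. Since $p\ge3$, we have $E(t_1^2/|x|^2)<\infty$. Dominated convergence now gives (5). ∎

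Define $\lambda=\lambda(V)>0$ by
$$\operatorname{tr}V(V+\lambda I)^{-1}=2 . \tag{7}$$
Because $V$ has rank at least three, the solution exists, is unique, and is smooth in $V$.

**LEMMA 2.** (i) *$t_3/2\le\lambda\le t_2$ and $t_2t_3/12\le\lambda^2\le2t_2t_3$.*

(ii) *$E\,H_n(t_2,t_3)\gtrsim H_n(\tau_2,\tau_3)$ and $E\lambda\gtrsim(\tau_2\tau_3)^{1/2}$.*

*Proof.* (i) Equation (7) implies $2\le1+t_2/\lambda$, so $\lambda\le t_2$. It can also be written as
$$\sum_{j\ge3}\frac{l_j}{l_j+\lambda}=\frac\lambda{l_1+\lambda}+\frac\lambda{l_2+\lambda}.$$
Therefore
$$\frac{t_3}{l_3+\lambda}\le\frac{2\lambda}{l_2+\lambda},\qquad \frac{t_3}{\lambda}\ge\frac{\lambda}{l_2+\lambda}.$$
The first inequality gives $2\lambda\ge t_3\ge l_3$, and then $6\lambda^2\ge t_3(l_2+\lambda)\ge t_2t_3/2$. The second gives $\lambda^2\le2t_2t_3$.

(ii) For a nonnegative definite matrix $A$, the tail sum $t_k(A)$ is the minimum of $\operatorname{tr}(\Pi A)$ over orthogonal projections $\Pi$ of rank $p-k+1$. Hence $t_k$ is superadditive. Also, the squared distance from $y_i$ to the span of $k-1$ other $y$'s is, given those vectors, a Gaussian quadratic form with mean at least $\tau_k$.

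A nonnegative quadratic form $Z$ in centered normal variables satisfies $Ee^{-uZ}\le(1+2uEZ)^{-1/2}$. Markov's inequality with $u=1/(2\epsilon EZ)$ gives $P(Z\le\epsilon EZ)\le(e\epsilon)^{1/2}$. Apply this with $\epsilon=1/300$ to the five distances from one of $y_1,\dots,y_k$ to the span of the others, for $k=2,3$. With probability at least $1/2$, each squared distance exceeds the corresponding $\tau_k/300$.

The reciprocals of these squared distances are the diagonal entries of the inverse Gram matrix of $y_1,\dots,y_k$. On the event just described, the smallest root of that Gram matrix is thus at least $\tau_k/(300k)$, and so
$$t_k(y_1y_1'+y_2y_2'+y_3y_3')\ge\tau_k/900,\qquad k=2,3.$$
Among $\lfloor n/3\rfloor$ disjoint triples of $y$'s, let $B$ be the number having this property. Then $EB\ge n/10$, and superadditivity gives $t_k\ge B\tau_k/(900n)$ for $k=2,3$. Both assertions follow by monotonicity, homogeneity and (i). ∎

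We next compute the effect of $T$ on a ridge function. Write $\hat H=H_n(t_2,t_3)$. For a positive function $a=a(V)$, put
$$R=(V+aI)^{-1},\qquad P=VR=I-aR,\qquad d=\operatorname{tr}P,\qquad J=a^{-1}(Da)V,$$
$$q=x'Rx,\qquad \rho=a|Rx|^2/q\in(0,1],\qquad g=aRx/q .$$
Note that $x'g=a$ and $|g|^2=a\rho/q$.

For $a=\lambda$, differentiation of (7) gives $J=P(I-P)/\operatorname{tr}P(I-P)$. For $a=t_k$ we get $J=\Pi_kV/t_k$, where $\Pi_k$ is the spectral projection belonging to $l_k,\dots,l_p$. For either branch of $\hat H$, the matrix $J$ is a convex combination of $\Pi_2V/t_2$ and $\Pi_3V/t_3$. In each case $J$ is nonnegative definite, commutes with $V$, and has trace one. These properties persist for positive multiples and maxima of such functions, and no other choices of $a$ will be used.

From $dR=-R(dV)R-R^2\,da$ we obtain
$$nT(Rx)=\big[(n-d)I-P-2J(I-P)\big]Rx \tag{8}$$
and $Dq=-Rxx'R-|Rx|^2Da$. Since $x'PRx=(1-\rho)q$, the latter formula gives
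$$(Dq)Vg=-q\big[(1-\rho)I+\rho J\big]g . \tag{9}$$
By (3), (8), (9) and direct differentiation in $x$,
$$nTg=\big[(n-d+2-2\rho)I-P+2J(P+\rho I)\big]g,\qquad \operatorname{div}_Vg=(d-2)\frac aq+2|g|^2. \tag{10}$$

Suppose that $\lambda\le a\le t_1$, so that $d\le2$. Then (10) gives
$$|Tg|\le3|g|,\qquad x'Tg\ge\frac an(n-d+1-\rho)\ge\Big(1-\frac2n\Big)a. \tag{11}$$
Lemma 1 applies to $g$, because $|g|^2\le a/q\le2t_1^2/|x|^2$. At $\theta=0$, (5), (10) and (11) give $2E_0|g|^2\ge(1-2/n)Ea$. As $|g|^2$ is even in $x$,
$$E_\theta|g|^2=e^{-\theta'\Sigma^{-1}\theta/2}E_0\big[|g|^2\cosh(\theta'\Sigma^{-1}x)\big]\ \ge\ \frac{n-2}{2n}\,e^{-\theta'\Sigma^{-1}\theta/2}\,Ea. \tag{12}$$

In view of (12) we want $a$ to be large. When $a>\lambda$, however, the term $(d-2)a/q$ in (10) is negative and must be offset. We now define the estimator. Set
$$a=\max(\lambda,\hat H/8),\qquad s=\frac{\hat H}{2t_2},\qquad \mu=\frac{t_3}5,\qquad k=\min\Big(n,\frac{t_2}{t_3}\Big),$$
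$$S=(V+\mu I)^{-1},\qquad M=S+k\mu S^2,\qquad r=x'Mx,$$
and let
$$h^{(1)}=\Big(\frac qr\Big)^sg,\qquad h^{(2)}=\frac{k\mu\,Sx}{r},\qquad \delta^*=x-c_0\,T\big(h^{(1)}+C_0h^{(2)}\big). \tag{13}$$
The absolute constants $C_0$ and $c_0$ are chosen in Step 4. The function $h^{(2)}$ and the factor $(q/r)^s$ offset the negative term in complementary regions of $x$.

*Step 1: Elementary bounds.* By Lemma 2(i), we have $a\asymp\hat H$ and $\mu\le a\le t_2$. By (1),
$$s\le\frac1{2\log(et_2/t_3)}\le\frac12,\qquad as\lesssim\frac{\hat H^2}{t_2}\le\min(nt_3,t_2)=5k\mu . \tag{14}$$
Moreover $1\le r/q\le(1+k)a/\mu\le10(t_2/t_3)^2$. Hence
$$0\le s\log(r/q)\lesssim1,\qquad (q/r)^s\asymp1 . \tag{15}$$

For any $b>0$ and any $j$,
$$\operatorname{tr}V(V+bI)^{-1}\ge\frac{(j-1)l_j+t_j}{l_j+b}.$$
Taking $j=3$ and $b=\mu$ gives $\operatorname{tr}VS\ge5/2$. If $a=\lambda$, then $d=2$. Otherwise $a=st_2/4$ and $t_3<2a\le t_2/4$, and taking $j=2$ gives
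$$2-d\le\frac{2a-t_3}{t_2-t_3}\le\frac{2a}{t_2}=\frac s2 .$$
Thus in all cases
$$\operatorname{tr}VS\ge\tfrac52,\qquad 0\le2-d\le s/2. \tag{16}$$

We shall also use the implication
$$l_j>a\ \Longrightarrow\ l_j\gtrsim t_2 . \tag{17}$$
To prove it, suppose first that $t_3\ge a$. Then $t_3^2\ge\lambda^2\ge t_2t_3/12$, so $l_j>a\ge t_3/2\ge t_2/24$. If instead $t_3<a$, then $j\le2$ and $l_j\ge\max(l_2,t_3)\ge t_2/2$.

*Step 2: The divergences.* Since $VS\le I$, (16) gives
$$\operatorname{div}_Vh^{(2)}=\frac{k\mu}r\Big(\operatorname{tr}VS-\frac{2x'VSMx}r\Big)\ge\frac{k\mu}{2r}. \tag{18}$$
With $\tilde\rho=x'(I-P)Mx/r\in[0,1]$, we have
$$\operatorname{div}_Vh^{(1)}=\Big(\frac qr\Big)^s\frac aq\,\big[\,2(1-s)\rho+(d-2+2s\tilde\rho)\,\big].$$
By (14) and (15), the first term in brackets contributes at least $c|g|^2$. If $\tilde\rho\ge1/4$, the second term is nonnegative by (16).

Suppose that $\tilde\rho<1/4$, and use a basis in which $V$ is diagonal. The coordinates with $l_j\le a$ have $1-P_{jj}\ge1/2$, so they contribute at most half of $r$. For the remaining coordinates, (17) and $k\mu\le t_2$ give $M_{jj}\lesssim1/l_j\le2R_{jj}$. Hence $r\lesssim q$. By (14) and (16), the second term then contributes at least $-as/(2q)\ge-Ck\mu/r$. In both cases,
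$$\operatorname{div}_Vh^{(1)}\ge c|g|^2-Ck\mu/r . \tag{19}$$

*Step 3: The quadratic terms.* The formulas for $J$ show that $\|(Df)V\|\lesssim f$ in operator norm for $f=s,k,\mu$. We have
$$Dr=-Sxx'S-k\mu\,(Sxx'S^2+S^2xx'S)+\frac{\partial r}{\partial\mu}D\mu+\frac{\partial r}{\partial k}Dk,$$
where $|\mu\,\partial r/\partial\mu|+|k\,\partial r/\partial k|\lesssim r$. Let $v=Ax$, where $A$ is nonnegative definite and commutes with $V$. Using $VS\le I$, $\mu S\le I$ and $k\ge1$, we get
$$|(Dr)Vv|\lesssim k\,|Sx|\,x'v+r|v| . \tag{20}$$

Formula (8), with $\mu$ in place of $a$, gives $|T(Sx)|\lesssim|Sx|$, because $\operatorname{tr}VS\le n$. Apply (3) and (20), noting that $x'h^{(2)}\le k\mu$ and $k\le n$. This yields
$$|Th^{(2)}|\lesssim|h^{(2)}|\le(k\mu/r)^{1/2}. \tag{21}$$
Next,
$$D\log\{(q/r)^s\}=\log(q/r)\,Ds+s\,Dq/q-s\,Dr/r .$$
Use (3), (9), (11), (15), and (20) with $v=g$. Since $x'g=a$,
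$$|Th^{(1)}|\lesssim|g|+\frac kn\,\frac{as\,|Sx|}{r}\lesssim|g|+(k\mu/r)^{1/2}, \tag{22}$$
where the last step uses (14).

*Step 4: Conclusion.* Put $h=h^{(1)}+C_0h^{(2)}$. By (18) and (19), a sufficiently large absolute constant $C_0$ gives
$$\operatorname{div}_Vh\gtrsim|g|^2+k\mu/r.$$
By (21) and (22), there is then an absolute constant $c_0>0$ with $c_0|Th|^2\le\operatorname{div}_Vh$. Both $a/q$ and $k\mu/r$ are at most $4t_1^2/|x|^2$, so Lemma 1 applies to $h$. By (6),
$$\Delta_{\delta^*}\ge c_0E\operatorname{div}_Vh\gtrsim E|g|^2 .$$
Theorem 1 now follows from (12), the inequality $a\ge\hat H/8$, and Lemma 2(ii). ∎

We have not evaluated $c_0$ and $C_0$. If one gives up the growth of the saving with $n$, the choice $a=\lambda$ yields a simpler family with explicit constants. Its conditions parallel those of [7] and [8].

**THEOREM 2.** *Let $Q=I$, and form $P,J,q,\rho,g$ with $a=\lambda$. Suppose that*

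(i) *$\psi(u)$ is nondecreasing and $\psi(u)/u$ is nonincreasing in $u>0$,*

(ii) *$0<\psi(u)\le4$ for all $u>0$.*

*Then the estimator*
$$\delta_\psi=x-\frac1n\Big\{\psi(q)\big[(n-2\rho)I-P+2J(P+\rho I)\big]-2q\psi'(q)\big[(1-\rho)I+\rho J\big]\Big\}g$$
*has positive saving for all $\theta$ and all $\Sigma>0$. For $\psi\equiv2$,*
$$\Delta_{\delta_\psi}\ \ge\ 2\Big(1-\frac2n\Big)e^{-\theta'\Sigma^{-1}\theta/2}\,E\lambda\ \gtrsim\ e^{-\theta'\Sigma^{-1}\theta/2}(\tau_2\tau_3)^{1/2}.$$

*Proof.* Condition (i) makes $\psi$ locally Lipschitz, with $0\le q\psi'\le\psi$. By (3), (9) and (10), $\delta_\psi=x-T(\psi(q)g)$.

Let $P_1,\dots,P_p$ be the roots of $P$, and fix $j$. A sum $Z$ of independent Bernoulli variables with parameters $P_i$, $i\ne j$, has mean $2-P_j$ and satisfies $E(Z-1)(Z-2)\ge0$. Hence $\sum_{i\ne j}P_i(1-P_i)\ge P_j(1-P_j)$. It follows that $J\le I/2$.

The roots of the matrix in braces therefore lie between $(n-3)\psi$ and $(n-\rho)\psi$, so that $|T(\psi g)|<\psi|g|$. Also,
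$$\operatorname{div}_V(\psi g)=2\psi|g|^2+2\lambda(1-\rho)\psi'\ge2\psi|g|^2.$$
By (6), $\Delta_{\delta_\psi}>E[\psi(4-\psi)|g|^2]\ge0$. The last assertion follows from (12) and Lemma 2(ii). ∎

## 3. THE CASE WHERE THE ROOTS OF $Q\Sigma$ ARE KNOWN

We now prove the upper bound in (2).

**THEOREM 3.** *Let $n\ge3$ and $p\ge3$, and let $\delta$ be any estimator with $\Delta_\delta\ge0$ on $\mathbb R^p\times\mathcal O$. Then*
$$\Delta_*:=\inf\{\Delta_\delta(\theta,\Sigma):\Sigma\in\mathcal O,\ \theta'\Sigma^{-1}\theta\le1\}\ \le\ C\min(n,\tau_1/\tau_2)^{1/2}H_n(\tau_2,\tau_3).$$

*Proof.* Take $Q=I$, and write $H=H_n(\tau_2,\tau_3)$, $N=n+1$ and $\gamma=x-\delta$. On $\mathbb R^p\times\mathcal O$ we have $E|\gamma|^2\le4\tau_1$. Replace $\gamma$ by the average of $O'\gamma(Ox,OWO')$ over the orthogonal group. By Jensen's inequality, this preserves the hypothesis and does not decrease $\Delta_*$. We may thus assume that $b(\theta,\Sigma)=E\gamma$ satisfies
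$$b(O\theta,O\Sigma O')=O\,b(\theta,\Sigma)\qquad\text{for all orthogonal }O. \tag{23}$$

*Step 1: A differential inequality.* Take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $\theta_j=\sigma_j^{1/2}z_j$. Write $\Delta(z)$ for the saving at this point, and $\partial_k$ for $\partial/\partial z_k$. Let
$$\zeta_{0j}=\frac{x_j-\theta_j}{\sigma_j^{1/2}},\qquad \zeta_{ij}=\frac{y_{ij}}{\sigma_j^{1/2}},\qquad \xi_{jk}=\sum_{i=0}^n\zeta_{ij}\zeta_{ik},\qquad \beta_{jk}=E\gamma_j\xi_{jk}.$$
Normal likelihood ratios are differentiable in $L^2$, so $b$ may be differentiated under the expectation sign. In particular, $\partial_kb_j=E\gamma_j\zeta_{0k}$. For fixed $j$, the variables $1$, $\zeta_{0j}$ and $N^{-1/2}\xi_{jk}$, $k<j$, are orthonormal. Since $\Delta=2E(x-\theta)'\gamma-E|\gamma|^2$, Bessel's inequality gives
$$\Delta(z)\le\sum_{j=1}^p\Big[2\sigma_j^{1/2}\partial_jb_j-b_j^2-(\partial_jb_j)^2-\frac1N\sum_{k<j}\beta_{jk}^2\Big]. \tag{24}$$

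For $k<j$, differentiate (23) at $O=I$ in the direction $e_je_k'-e_ke_j'$. The derivatives of $\theta$ and $\Sigma$ are $\theta_ke_j-\theta_je_k$ and $(\sigma_k-\sigma_j)(e_je_k'+e_ke_j')$. The score is therefore
$$\theta_k\sigma_j^{-1/2}\zeta_{0j}-\theta_j\sigma_k^{-1/2}\zeta_{0k}+(\sigma_k-\sigma_j)(\sigma_j\sigma_k)^{-1/2}\xi_{jk}.$$
By (23), the expectation of its product with $\gamma_j$ is $b_k$. With $\kappa_{jk}=\sigma_j/\sigma_k\le1$, this says that
$$z_k\,\partial_jb_j-\kappa_{jk}z_j\,\partial_kb_j+(1-\kappa_{jk})\beta_{jk}=\kappa_{jk}^{1/2}b_k . \tag{25}$$

Let $m\in\{1,2\}$ satisfy $\tau_{m+1}\le\sigma_m$. Set $z_j=0$ for $j>m$, and regard $z$ as a point of $\mathbb R^m$. For $k\le m<j$, (25) implies
$$\beta_{jk}^2\ge\tfrac12z_k^2(\partial_jb_j)^2-\kappa_{jk}b_k^2.$$
Insert this in (24) and maximize over $\partial_jb_j$. For $j>m$, the $j$th summand is at most
$$\sigma_j\,\omega(z)+\frac{\sigma_j}{N\sigma_m}\sum_{k\le m}b_k^2,\qquad\text{where }\ \omega(z)=\frac{2N}{2N+|z|^2}.$$
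Summing over $j$, we obtain
$$0\le\Delta(z)\le\sum_{k\le m}\Big(2\sigma_k^{1/2}\partial_kb_k-\frac{b_k^2}2\Big)-\frac{\beta^2}N+\tau_{m+1}\,\omega(z), \tag{26}$$
where $\beta=\beta_{21}$ if $m=2$, and $\beta=0$ if $m=1$.

Let $u$ be a compactly supported Lipschitz function on $\mathbb R^m$, with $u\ge1/2$ on the unit ball. Multiply (26) by $u^2$, integrate by parts, and complete the square in each $b_k$. The result is
$$\Delta_*\lesssim\int_{\mathbb R^m}\Big[\sum_{k\le m}\sigma_k(\partial_ku)^2+\tau_{m+1}\,\omega u^2\Big]dz. \tag{27}$$

*Step 2: The case $\tau_3>\sigma_2$.* Here $\tau_2<2\tau_3$, so $H\asymp\tau_2$. If $\tau_2>\sigma_1$, it suffices to note that $\Delta_*\le\tau_1\le2\tau_2$. Otherwise apply (27) with $m=1$ and $u=(1-|z|/A)_+$, where $A\ge2$. This gives
$$\Delta_*\lesssim\sigma_1/A+\tau_2\min(A,N^{1/2}).$$
The choices $A=2(\sigma_1/\tau_2)^{1/2}$ and $A\to\infty$ prove the theorem in this case.

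*Step 3: The factor $(\tau_1/\tau_2)^{1/2}$.* From now on $\tau_3\le\sigma_2$, so that $\sigma_2\asymp\tau_2$ and we may take $m=2$. Put
$$\kappa=\sigma_2/\sigma_1,\qquad \Lambda=2+\tau_2/H\ge3,\qquad U(y)=(1-y/\Lambda)_+.$$
We claim that
$$\frac{\sigma_2}\Lambda+\tau_3\int_0^\infty\min(e^y,N)\,U(y)^2\,dy\lesssim H . \tag{28}$$
The first term is at most $H$. The integral is at most $\min(2e^\Lambda/\Lambda^2,\ N\Lambda)$. If $H=\tau_2/\log(e\tau_2/\tau_3)$, then $e^\Lambda=e^3\tau_2/\tau_3$, and the first of these bounds proves (28). Otherwise $\Lambda\le3(\tau_2/(n\tau_3))^{1/2}$, and the second does.

Use (27) with $u=U(y)$, where $y=\log(1+\kappa z_1^2+z_2^2)$. In polar coordinates for $(\kappa^{1/2}z_1,z_2)$, the measure $dz$ becomes $\pi\kappa^{-1/2}e^y\,dy$ after integration over the angle. Moreover,
$$\sum_k\sigma_k(\partial_ku)^2\le4\sigma_2e^{-y}U'(y)^2,\qquad \omega\le\min(1,2Ne^{-y}).$$
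By (28), $\Delta_*\lesssim\kappa^{-1/2}H\lesssim(\tau_1/\tau_2)^{1/2}H$.

*Step 4: The factor $n^{1/2}$.* To eliminate $\sigma_1$, we use a weight that is constant in $z_1$ and apply (25) once more. Let
$$v=(1+|z_2|)^2,\qquad w=U(\log v)^2,\qquad \tilde w=U\big(\log(v+z_1^2/N)\big)^2,\qquad F=\frac{w-\tilde w}{z_1},$$
with $F=0$ at $z_1=0$. The functions $w,\tilde w,F$ vanish outside the strip $\{\log v<\Lambda\}$, and all integrals in $z$ below are over this strip. On the unit disk, $w\ge1/4$. By (25) with $(j,k)=(2,1)$,
$$w\,\partial_2b_2=\tilde w\,\partial_2b_2+F\big[\kappa z_2\,\partial_1b_2-(1-\kappa)\beta+\kappa^{1/2}b_1\big].$$
Let $\chi=(1-|z_1|/A)_+$, where $A\ge2$. Integration by parts gives
$$\int\chi^2w\,\partial_1b_1=-2\int\chi\chi'w\,b_1,$$
$$\int\chi^2w\,\partial_2b_2=\int\chi^2\big[\kappa^{1/2}Fb_1-(\partial_2\tilde w+\kappa z_2\partial_1F)b_2-(1-\kappa)F\beta\big]-2\kappa\int\chi\chi'z_2Fb_2 .$$
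Multiply (26) by $\chi^2w$, integrate, substitute these two formulas, and complete the squares in $b_1,b_2,\beta$. We find that
$$\Delta_*\lesssim\sigma_2\int\frac{(\partial_2\tilde w)^2+z_2^2(\partial_1F)^2+NF^2}{w}+\tau_3\int\omega w+\int(\chi')^2\Big(\sigma_1w+\sigma_2\frac{z_2^2F^2}w\Big). \tag{29}$$

To estimate the first integral, write $z_1=(Nv)^{1/2}t$. Since $|U'|\le1/\Lambda$ and $\tilde w\le w$,
$$0\le w-\tilde w\le\frac{2w^{1/2}}\Lambda\log(1+t^2),\qquad |\partial_2\tilde w|\le\frac{4w^{1/2}}{\Lambda v^{1/2}(1+t^2)}.$$
For fixed $z_2$, the difference $w-\tilde w$ is a concave nondecreasing function of $z_1^2$ that vanishes at zero. Hence $|\partial_1F|\le(w-\tilde w)/z_1^2$. The first integrand in (29) is therefore at most
$$\frac1{\Lambda^2v}\Big[\frac{16}{(1+t^2)^2}+4(t^{-4}+t^{-2})\log^2(1+t^2)\Big].$$
The expression in brackets is integrable over the real line. Also $dz=(Nv)^{1/2}\,dt\,dz_2$, and $\int_{\{\log v<\Lambda\}}v^{-1/2}dz_2=\Lambda$. Thus the first term of (29) is at most $CN^{1/2}\sigma_2/\Lambda$.

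For the second term,
$$\int\omega\,dz_1=\frac{2\pi N}{(2N+z_2^2)^{1/2}}\lesssim\min(N^{1/2},\,Nv^{-1/2}).$$
The substitution $y=\log v$ now gives
$$\int\omega w\lesssim N^{1/2}\int_0^\infty\min(e^{y/2},N^{1/2})\,U^2\,dy\le N^{1/2}\int_0^\infty\min(e^y,N)\,U^2\,dy .$$

The third term of (29) tends to zero as $A\to\infty$. Indeed, $z_2$ is bounded on the strip, $\int F^2/w<\infty$, and $(\chi')^2=A^{-2}1_{\{|z_1|<A\}}$. By (28), we conclude that $\Delta_*\lesssim N^{1/2}H$. Together with Step 3, this proves the theorem. ∎

Theorems 1 and 3 give (2). They also determine the order of the best saving, for every $n\ge3$, when the available information consists of lower bounds on $\tau_2$ and $\tau_3$.

**COROLLARY.** *Let $n\ge3$, $p\ge3$ and $K_2\ge K_3>0$, and let $\mathcal C=\{\Sigma>0:\tau_2\ge K_2,\ \tau_3\ge K_3\}$. Then*
$$\sup_\delta\ \inf\{\Delta_\delta(\theta,\Sigma):\Sigma\in\mathcal C,\ \theta'\Sigma^{-1}\theta\le1\}\ \asymp\ H_n(K_2,K_3),$$
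*where the supremum is over all $\delta$ with $\Delta_\delta\ge0$ on $\mathbb R^p\times\mathcal C$. This order is attained by $\delta^*$, which does not depend on $K_2$ or $K_3$.*

*Proof.* The lower bound follows from Theorem 1 and the monotonicity of $H_n$. For the upper bound, apply Theorem 3 with $\sigma_1=\sigma_2=K_2$ and $\sigma_3=\dots=\sigma_p=K_3/(p-2)$. Then $\mathcal O\subset\mathcal C$, $\tau_1\le2\tau_2$, and $H_n(\tau_2,\tau_3)\le2H_n(K_2,K_3)$. ∎

For fixed $n$, knowing the roots of $Q\Sigma$ thus improves the guaranteed saving by at most a constant factor. Knowing the characteristic vectors as well can improve it by an unbounded factor. If $\Sigma$ is known, one can simulate $W$ with arbitrarily many degrees of freedom and average $\delta^*$ over the simulation. By Theorem 1 and Jensen's inequality, the resulting estimator is minimax and saves at least $c\tau_2/\log(e\tau_2/\tau_3)$ when $\theta'\Sigma^{-1}\theta\le1$. The ratio of this quantity to $(\tau_2\tau_3)^{1/2}$ tends to infinity with $\tau_2/\tau_3$.

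The two sides of (2) differ in order when $n$ and $\tau_1/\tau_2$ both tend to infinity. In that case a single direction carries almost all the risk of $x$, and we have not determined the exact order of $G_n(\sigma)$.
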